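\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sq}{\mathcal{S}_q}
\newcommand{\Sv}{\mathcal{S}_v}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\bar{q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Transient Stability and Steady-State Optimality in Voltage Control:
A Short Proof by a Bus-by-Bus Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Cui, Cort\'es and Shi proposed a decentralized voltage controller that
adds a learned transient policy to the gradient of a steady-state cost and
passes the sum through a safety filter. Their main theorem states that the
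closed loop respects the reactive power limits and is asymptotically stable at
the steady-state optimum. This paper gives a short, self-contained proof. We
use a Lyapunov function of a classical type whose derivative is a sum of
nonpositive terms, one per bus. The setting is the original one: continuous
time, linearized power flow, a feasible initial state, and an optimal voltage
in the safe range. The policy need only be locally Lipschitz, nonincreasing in
the local voltage, and zero on the safe range. The original bounds on its gain
and output are not needed, the filter parameter may be any positive number,
and inverters may be saturated at the optimum.
\end{abstract}

\section{INTRODUCTION}
After a disturbance, the inverters on a distribution feeder should bring the
voltages back to a safe range quickly and then settle at an economical
operating point. They must do so from local measurements and within their
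reactive power capacity.

Local gradient-type rules address the steady state~\cite{zhu,zhou21}, and
monotone policies trained by reinforcement learning address the
transient~\cite{cui,feng22}. Feng, Cui, Cort\'es and Shi~\cite{source} combined
the two within the safe gradient flow of Allibhoy and Cort\'es~\cite{allibhoy}.
Their Theorem~1 asserts that the combination is safe, asymptotically stable and
optimal at steady state.

The proof in~\cite{source}, the only one we know of, takes the steady-state
cost as its Lyapunov function. The learned policy can push this cost upward, so
the proof must show that the gradient outweighs the policy, even after
filtering. It does so with a singular value estimate, the Karush--Kuhn--Tucker
(KKT) system of the filter, a constraint qualification together with a lemma
from~\cite{allibhoy}, and an argument that the filter parameter $\alpha$ can be
taken large enough. This suggests a question:
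\begin{center}
\emph{Can stability be proved without comparing the size of the policy with
that of the gradient?}
\end{center}

It can. For each value of its injection, a bus has exactly one voltage at which
its unfiltered control is zero. The bus lowers its injection above this
\emph{rest voltage} and raises it below. The gaps between actual and rest
voltages form the gradient of a function $V$. The filter never reverses the
sign of a control, so $V$ cannot increase. The contributions are the following.
\begin{itemize}
\item We prove the theorem of~\cite{source} from two sign relations
(Lemma~\ref{lem}), using only calculus and the existence theorem for ordinary
differential equations.
\item The proof needs fewer hypotheses. For the linearized continuous-time
model with a safe optimal voltage, it covers every $\alpha>0$ and every locally
Lipschitz policy that is nonincreasing in the voltage and zero on the safe
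range (Theorem~\ref{thm}).
\item If the policy is also nonincreasing in the local injection, or
independent of it, we obtain an exponential bound on feasible trajectories that
is the same for all such policies (Proposition~\ref{prop:rate}).
\end{itemize}

The type of Lyapunov function we use is not new. A quadratic form plus
integrals of inverse response curves is the energy of Cohen and
Grossberg~\cite{cg} and Hopfield~\cite{hopfield}. Farivar, Chen and
Low~\cite{farivar} used such a function to reverse engineer Volt/Var control;
see also~\cite{zhou21}. The closest argument is that of Zhou, Farivar and
Chen~\cite[Theorem~2]{pseudo}, who pair its gradient, bus by bus, with a
discrete-time pseudo-gradient update, under a bound on the slope and the
stepsize. What we add is that the controller of~\cite{source}, filter included,
has this structure, and that the resulting function is minimized at the optimum
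of the original cost whatever the monotone deadband policy is. A different
route, by a weighted distance to the equilibrium, is taken in~\cite{yuan}. It
concerns updates in which the injection enters linearly with one coefficient
common to all buses, which is not the case here. No theorem from these works is
used below.

Section~II describes the model and Section~III the controller. Section~IV
states and proves the guarantees. Section~V gives an example in which the cost
rises while $V$ falls, and Section~VI concludes.

\section{Model \& Preliminaries}
This section recalls the setting of~\cite{source}.

\subsection{Branch Flow Model}
Consider a radial network with substation $0$ and buses $1,\dots,n$. In the
linearized branch flow model, the squared voltage magnitudes $v\in\R^n$ and the
reactive injections $q\in\R^n$ satisfy
\begin{equation}\label{eq:pf}
v=Xq+v^{env},
\end{equation}
with $v^{env}$ constant. Here
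$X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e$, where $\mathcal P_i$ is
the path from $0$ to $i$ and $x_e>0$ is the reactance of line $e$. The matrix
$X$ is symmetric. It is positive definite, because
$q^\top Xq=2\sum_e x_e(\sum_{i:\,e\in\mathcal P_i}q_i)^2$ vanishes only if
every subtree sum of $q$ does. Let $\mu>0$ be its smallest eigenvalue.
Throughout, $v$ denotes the voltage that \eqref{eq:pf} assigns to $q$.

\subsection{Voltage Control Problem}
The capacity set and the safe voltage set are the boxes
$\Sq=\prod_i[\ql_i,\qu_i]$ and $\Sv=\prod_i[\underline v_i,\bar v_i]$. The
steady-state problem is
\begin{equation}\label{eq:opt}
\min_{q\in\Sq}\ F(q)=\tfrac12q^\top(C_q+X)q+q^\top(v^{env}-v^{nom}),
\end{equation}
where $C_q=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ collects the cost
coefficients $\kappa_i>0$ and $v^{nom}$ is the nominal voltage. By
\eqref{eq:pf}, the partial derivatives of $F$ are local:
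\begin{equation}\label{eq:grad}
\nabla F_i(q)=\kappa_iq_i+v_i-v_i^{nom}.
\end{equation}
Since $F$ is strictly convex, \eqref{eq:opt} has a unique minimizer $q^*$. Put
$v^*=Xq^*+v^{env}$. Moving only the $i$th coordinate of $q^*$ cannot lower $F$,
so
\begin{equation}\label{eq:foc}
(s-q_i^*)\,\nabla F_i(q^*)\ge0\qquad\text{for all }s\in[\ql_i,\qu_i].
\end{equation}
We keep Assumption~3 of~\cite{source}.

\begin{assumption}\label{asp}
The optimal voltage is safe: $v^*\in\Sv$.
\end{assumption}

\section{The Joint Transient and Steady-State Controller}
Bus $i$ has a transient policy $\pi_i(q_i,v_i)$. In~\cite{source} the policy is
defined as a function of $v_i$ alone, but the network that implements it also
reads $q_i$, so we allow both arguments. The unfiltered control
$\pi_i-\nabla F_i$ equals $u_i(q_i,v_i)$, where
\begin{equation}\label{eq:u}
u_i(s,z)=\pi_i(s,z)-\kappa_is-z+v_i^{nom}.
\end{equation}
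Given $\alpha>0$, the controller of~\cite{source} is $\dot q=f(q)$ with
\begin{equation}\label{eq:qp}
f(q)=\argmin_{\alpha(\ql-q)\le\xi\le\alpha(\qu-q)}\
\frac12\sum_i\big(\xi_i-u_i(q_i,v_i)\big)^2 .
\end{equation}
This program separates by coordinate, and the point of an interval nearest to a
given number is obtained by clipping. Writing
$[y]_a^b=\min\{b,\max\{a,y\}\}$, the closed loop is therefore
\begin{equation}\label{eq:cl}
\dot q_i=f_i(q)=\big[u_i(q_i,v_i)\big]_{\alpha(\ql_i-q_i)}^{\alpha(\qu_i-q_i)},
\qquad i=1,\dots,n.
\end{equation}

\section{Stability and Optimality Guarantees}
We first specify the class of policies.

\begin{definition}[Monotone deadband policy]\label{def}
Locally Lipschitz functions $\pi_i:\R^2\to\R$ form a monotone deadband policy
if, for every bus $i$ and every $s\in\R$,
\begin{enumerate}
\item $\pi_i(s,z)=0$ for $z\in[\underline v_i,\bar v_i]$;
\item $z\mapsto\pi_i(s,z)$ is nonincreasing.
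\end{enumerate}
\end{definition}

\begin{theorem}[Stability and Optimality]\label{thm}
Let Assumption~\ref{asp} hold, let $\pi$ be a monotone deadband policy, and let
$\alpha>0$. For every $q(0)\in\Sq$, system \eqref{eq:cl} has a unique solution
on $[0,\infty)$, and $q(t)\in\Sq$ for all $t\ge0$. The minimizer $q^*$ of
\eqref{eq:opt} is an asymptotically stable equilibrium of \eqref{eq:cl} on
$\Sq$, and every such solution satisfies $q(t)\to q^*$ and
$v(t)\to v^*\in\Sv$ as $t\to\infty$.
\end{theorem}

This contains \cite[Theorem~1]{source}. There each $\pi_i$ is a continuously
differentiable function of $v_i$ that vanishes on $[\underline v_i,\bar v_i]$
and decreases on either side, so it satisfies Definition~\ref{def}. That
theorem has three further hypotheses, which we do not use:
\begin{itemize}
\item an output bound on $\pi_i$ (condition~3 of \cite[Definition~1]{source});
\item the gain bound $2\sigma_{\max}(K(v))\le\sigma_{\min}(C_qX^{-1}+I)$, where
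$K(v)$ is the diagonal matrix of secant gains in $\pi(v)=-K(v)(v-v^*)$;
\item that $\alpha$ is sufficiently large.
\end{itemize}
The proof of \cite[Lemma~1]{source} also takes $\nabla F(q^*)=0$. We use only
\eqref{eq:foc}, so a saturated optimum needs no separate treatment.

By \eqref{eq:u} and condition~2), $u_i(s,z)$ is $-z$ plus a continuous
nonincreasing function of $z$. It therefore has exactly one zero in $z$. We
call this zero the \emph{rest voltage} $w_i(s)$:
\[
u_i(s,w_i(s))=0 .
\]

\begin{lemma}\label{lem}
Under the hypotheses of Theorem~\ref{thm}, $w_i$ is continuous, and
\begin{enumerate}
\item[(a)] $u_i(s,z)$ has the sign of $w_i(s)-z$, and
$|u_i(s,z)|\ge|w_i(s)-z|$;
\item[(b)] $(s-q_i^*)\big(v_i^*-w_i(s)\big)\ge0$ for all $s\in[\ql_i,\qu_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $u_i(s,\cdot)$ falls at least at unit rate and vanishes at
$w_i(s)$, which gives (a). Taking $z=w_i(s_0)$ in (a),
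\begin{equation}\label{eq:cont}
|w_i(s)-w_i(s_0)|\le|u_i(s,w_i(s_0))|,
\end{equation}
and the right side tends to $0$ as $s\to s_0$. So $w_i$ is continuous.

By Assumption~\ref{asp} and condition~1), $\pi_i(s,v_i^*)=0$. Hence
\begin{equation}\label{eq:ustar}
-u_i(s,v_i^*)=\kappa_i(s-q_i^*)+\nabla F_i(q^*).
\end{equation}
The left side has the sign of $v_i^*-w_i(s)$ by (a). The right side times
$s-q_i^*$ is nonnegative by \eqref{eq:foc}. This gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
\emph{Safety.} The field $f$ is locally Lipschitz, so solutions exist locally
and are unique. The clipping limits in \eqref{eq:cl} say that
\begin{equation}\label{eq:inv}
e^{\alpha t}(q_i-\ql_i)\ \text{ and }\ e^{\alpha t}(\qu_i-q_i)\
\text{ are nondecreasing.}
\end{equation}
A solution that starts in the compact set $\Sq$ thus stays there and exists for
all $t\ge0$.

\emph{Lyapunov function.} Define
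\begin{equation}\label{eq:V}
V(q)=\tfrac12(q-q^*)^\top X(q-q^*)
+\sum_i\int_{q_i^*}^{q_i}\!\big(v_i^*-w_i(s)\big)\,ds .
\end{equation}
On $\Sq$ each integral is nonnegative by Lemma~\ref{lem}(b), so
$V(q)\ge\frac\mu2\|q-q^*\|^2$. Since $X(q-q^*)=v-v^*$, we have
$\partial V/\partial q_i=v_i-w_i(q_i)$, and along \eqref{eq:cl}
\begin{equation}\label{eq:Vdot}
\dot V=\sum_i\big(v_i-w_i(q_i)\big)f_i(q).
\end{equation}

\emph{No term is positive.} For $q\in\Sq$ the clipping interval contains $0$,
so $f_i(q)$ is zero or has the sign of $u_i(q_i,v_i)$. By Lemma~\ref{lem}(a),
this is the sign of $w_i(q_i)-v_i$.

\emph{Some term is negative if $q\ne q^*$.} We have
\[
\sum_i(q_i-q_i^*)(v_i-v_i^*)=(q-q^*)^\top X(q-q^*)>0,
\]
so at some bus $i$ the two factors are both positive or both negative. Suppose
they are positive; the other case is symmetric. Lemma~\ref{lem}(b) gives
$v_i>v_i^*\ge w_i(q_i)$, so $u_i(q_i,v_i)<0$. The lower clipping limit is
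negative too, because $q_i>q_i^*\ge\ql_i$. Hence $f_i(q)<0$, and the $i$th term
of \eqref{eq:Vdot} is negative.

\emph{Conclusion.} We now have
$\frac\mu2\|q(t)-q^*\|^2\le V(q(t))\le V(q(0))$. As $V$ is continuous and
$V(q^*)=0$, the point $q^*$ is a stable equilibrium. For each $\varepsilon>0$,
the continuous function $\dot V$ is bounded above by a negative constant on the
compact set $\{q\in\Sq:V(q)\ge\varepsilon\}$, so $V(q(t))$ eventually stays
below $\varepsilon$. Therefore $q(t)\to q^*$, and $v(t)\to v^*$ by
\eqref{eq:pf}.
\end{proof}

\subsection{Convergence Rate and Infeasible Starts}
Theorem~\ref{thm} is now proved, and the rest of the paper is supplementary.
The same $V$ gives a rate if the filtered step is compared with a feasible step
toward $q^*$, a familiar device for projected gradient
methods~\cite{nesterov}.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm}, suppose that each $\pi_i(s,z)$ is also
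nonincreasing in $s$, as is the case if it does not depend on $s$. Let
$\rho=\min\{\alpha,2\mu\}$. Then, for $q(0)\in\Sq$,
\begin{equation}\label{eq:rate}
\tfrac\mu2\|q(t)-q^*\|^2\le\big(F(q(0))-F(q^*)\big)e^{-\rho t}.
\end{equation}
Moreover, $q^*$ is globally asymptotically stable on all of $\R^n$.
\end{proposition}

\begin{proof}
Let $q\in\Sq$, $d=q-q^*$ and $g=\nabla V(q)$. Now $u_i$ decreases in $s$, so
$w_i$ is nonincreasing. The $i$th integral in \eqref{eq:V} is thus at most
$d_i(v_i^*-w_i(q_i))$, which gives
\[
g^\top d\ge V(q)+\tfrac\mu2\|d\|^2 .
\]
Every $\xi_i$ in the $i$th clipping interval satisfies
\[
g_if_i\le g_i\xi_i+\tfrac14\xi_i^2 .
\]
Indeed, if $f_i=u_i(q_i,v_i)$, then Lemma~\ref{lem}(a) gives
$g_if_i\le-g_i^2\le g_i\xi_i+\frac14\xi_i^2$. Otherwise $f_i$ is the endpoint
of the interval in the direction of $-g_i$, and $g_if_i\le g_i\xi_i$. The
choice $\xi=-\rho d$ is allowed because $\rho\le\alpha$. Since $\rho\le2\mu$,
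it yields
\[
\dot V\le-\rho\,g^\top d+\tfrac14\rho^2\|d\|^2\le-\rho V .
\]
By Lemma~\ref{lem}(a) and \eqref{eq:ustar}, the $i$th integral in \eqref{eq:V}
is also at most $\frac12\kappa_id_i^2+\nabla F_i(q^*)d_i$. Hence
$V(q)\le F(q)-F(q^*)$, and \eqref{eq:rate} follows.

Now fix $r>0$ and let $\delta=\dist(q(0),\Sq)\le r$. By \eqref{eq:inv},
$\dist(q(t),\Sq)\le\delta e^{-\alpha t}$, so the solution is bounded and
global. By \eqref{eq:cont}, each $w_i$ is locally Lipschitz. The functions
$\nabla V^\top f+\rho V$ and $\frac\mu2\|q-q^*\|^2-V$ therefore have a common
Lipschitz constant $M$ on $\{q:\dist(q,\Sq)\le r\}$. Both are nonpositive on
$\Sq$, so both are at most $M\delta e^{-\rho t}$ along the solution.
Integrating the first bound and adding the second,
\[
\tfrac\mu2\|q(t)-q^*\|^2\le\big(V(q(0))+M\delta(1+t)\big)e^{-\rho t}.
\]
The right side tends to $0$ as $t\to\infty$. It also tends to $0$, uniformly in
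$t$, as $q(0)\to q^*$.
\end{proof}

\subsection{Consequence for Policy Design}
The network of~\cite{source} is built from two nonincreasing, piecewise linear
functions: $\xi_i^+(z)$, which vanishes for $z\le\bar v_i$, and $\xi_i^-(z)$,
which vanishes for $z\ge\underline v_i$. Given $c\ge0$ and tightened limits
$\ql_i'\le\qu_i'$, write $(y)_+=\max\{y,0\}$ and set
\begin{multline*}
\pi_i(s,z)=c\alpha\,(s-\ql_i')_+\tanh\xi_i^+(z)\\
+c\alpha\,(\qu_i'-s)_+\tanh\xi_i^-(z).
\end{multline*}
For $s\in[\ql_i',\qu_i']$ this is the network of~\cite{source}. Outside that
interval we have added the positive parts, without which a prefactor changes
sign and monotonicity in $z$ is lost. Since $\xi_i^+\le0\le\xi_i^-$, this
policy satisfies Definition~\ref{def} and is nonincreasing in $s$. Under
Assumption~\ref{asp}, Theorem~\ref{thm} and Proposition~\ref{prop:rate} apply
to it however steep $\xi_i^\pm$ become in training. For the model
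\eqref{eq:cl}, the gain bound, which~\cite{source} checks by sampling after
training, need not be checked.

\section{Example}
The cost $F$ could not replace $V$ in the proof of Theorem~\ref{thm}. In
arbitrary units, take a two-bus feeder with
\[
X=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad C_q=I,\quad
\Sq=[-4,4]^2,\quad \alpha=25 .
\]
Let $v^{env}=v^{nom}$, so that $q^*=0$, and let the safe range be
$|v_i-v_i^{nom}|\le\frac12$. Choose
$\pi_1=-102\,(v_1-v_1^{nom}-\frac12)_+$ and $\pi_2=0$. This policy satisfies
Definition~\ref{def} and violates the gain bound of~\cite{source}.

At $q=(-2,3)$ we have $v-v^{nom}=(1,4)$, $\nabla F=(-1,7)$ and $f=(-50,-7)$.
Thus $\dot F=50-49>0$. The rest voltages are $v_1^{nom}+\frac{53}{103}$ and
$v_2^{nom}-3$, so $\nabla V=(\frac{50}{103},7)$. Both terms of
$\dot V=-\frac{2500}{103}-49$ are negative.

\section{Conclusions}
The theorem of Feng, Cui, Cort\'es and Shi follows from two sign relations:
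each bus moves its injection according to the gap between its voltage and its
rest voltage, and the rest voltage lies on the correct side of the optimal one.
The safety filter preserves the first relation, so no multipliers, singular
values or large parameters are needed. Our results concern the continuous-time
linearized model with a constant disturbance and a safe optimal voltage. They
do not cover nonlinear power flow, or sampled implementations, where the gain
of the policy can be expected to limit the sampling period.

\end{document}
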